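\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\overline{\mathcal{N}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{\Large\bf Power-law deformed Wishart-Laguerre ensembles at small exponent:\\ a lower bound and new edge laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power-law deformed Wishart-Laguerre ensembles of Akemann and Vivo have weight $(1+\Tr V(\mathbf X^\dagger\mathbf X))^{-\ga}$, with $\mathbf X$ of size $(N+\nu)\times N$ and $\ga$ of order $N^2$. We ask how far $\ga$ can be lowered when $V$ need not be a polynomial. For every $\beta>0$ and all non-negative, non-decreasing potentials, possibly depending on $N$, the generalised Mar\v{c}enko-Pastur law with aspect ratio $c<1$ requires $\ga\geq\kappa N^2$. At fixed $\nu$ the same bound applies if this law and the generalised Bessel law are to hold with a common normalisation. Either of the two alone, however, is produced at any fixed $\ga$ by a suitable $N$-independent potential. Finally, for fixed $\ga$ and $\nu$ and a fixed non-polynomial power series $V$ with non-negative coefficients, we find all large-$N$ limits of the spectrum seen from its largest eigenvalue on the relative scale $N^{-2}$. They are a hard-edge law and a new family indexed by $k\in(\frac12,\infty]$. We give a necessary and sufficient condition for convergence to each member of this family. For entire $V$ only $k=\infty$ can occur.
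\end{abstract}

\section{Introduction}

Wishart's matrices $\mathbf X^\dagger\mathbf X$, with $\mathbf X$ Gaussian of size $(N+\nu)\times N$, are the usual null model for empirical covariances. At large $N$ these Wishart-Laguerre (WL) ensembles follow the Mar\v{c}enko-Pastur (MP) law on the macroscopic scale and, for fixed $\nu$, the Bessel law at the origin. Many measured spectra have heavier tails. This has motivated ensembles with an algebraically decaying weight, first in the Wigner-Dyson class \cite{BBP,TVT} and then for covariance matrices \cite{BGW}.

Akemann and Vivo \cite{AV} studied the weight $(1+\Tr V(\mathbf X^\dagger\mathbf X))^{-\ga}$ for Dyson index $\beta=1,2,4$. When $V$ is a polynomial of degree $d$, it is integrable only for $\ga d>D\equiv\frac\beta2N(N+\nu)$. Taking $V$ linear and $\ga=D+\al+1$, they obtained a generalised MP law and a generalised Bessel law, with power-law tails governed by $\al$. Thus a tail index of order one comes from an exponent of order $N^2$.

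Is so large an exponent needed? Integrability does not demand it, since $V(\la)=e^\la$ allows every $\ga>0$. Nor does the shape of a single spectrum settle the matter. Both laws are averages over a random scale, and the distribution of that scale can be changed through $V$. We prove three results, each for all $\beta>0$.

The first is a lower bound, valid for all non-negative, non-decreasing and possibly $N$-dependent potentials. If $N/(N+\nu)\to c\in(0,1)$, the generalised MP law forces $\liminf\ga/N^2\geq\kappa>0$, with $\kappa$ independent of the potentials. This is the law fitted to financial data in \cite{AV}. At fixed $\nu$ the same bound follows when both laws hold with a common normalisation, as they do in \cite{AV}. The order of the exponent used there is therefore optimal.

The second shows that at fixed $\nu$ neither law can be dropped from the hypothesis. Each one separately arises from a smooth $N$-independent potential, for any prescribed $\ga>0$ and $\al>0$.

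The third describes the upper edge at fixed $\ga$ and $\nu$, for a fixed non-polynomial power series $V$ with non-negative coefficients. The top eigenvalues then have relative spacings of order $N^{-2}$. We determine all the limit laws of these spacings. Apart from a hard-edge law they form a family $\cE_{\ga,k}$, $\frac12<k\leq\infty$. The law $\cE_{\ga,k}$ occurs exactly when $V\to\infty$ and $VV''/V'^2\to1+1/k$ at the radius of convergence. For instance, $e^\la$, $\cosh\sqrt\la$ and $\exp(e^\la)$ all give the same law, which depends on $\ga$.

Let us compare with earlier work. Other distributions of the random scale were considered in \cite{AAV}. The soft edge of such mixtures of Gaussian ensembles was treated in \cite{BCP}, where the position of the edge is randomised and the ratios of spacings are unchanged. Trace constraints were studied in \cite{ACMV}, and smooth mean-field interactions, which keep the Tracy-Widom law, in \cite{KV}. Reweighted Bessel processes appear for $\beta=2$ in \cite{XDZ,Ruzza,MSZ}. In the matrix models of that kind an $N$-dependent perturbation is tuned to the microscopic scale, whereas our edge laws need no tuning. The classification follows the convergence-of-types method of extreme value theory \cite{Gnedenko}, in the spirit of its version for exponential families \cite{BKR}. We know of no earlier lower bound on $\ga$ other than the integrability condition, and of no large-$N$ analysis at fixed $\ga$.

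Section \ref{model} defines the model and states a finite-$N$ estimate. The lower bound is derived in section \ref{macro}, the examples in section \ref{fixed} and the edge laws in section \ref{edge}. Section \ref{con} lists what remains open. Two appendices contain the estimates for log-gases on an interval.

\section{Definition of the model and a finite-$N$ estimate}\label{model}

Let $\beta>0$, $\nu\geq0$ and $a=\frac\beta2(\nu+1)-1$. The ordered eigenvalues $\la_1>\dots>\la_N>0$ have the joint density
\begin{equation}\label{jpdf}
\mathcal P_\ga(\la_1,\dots,\la_N)\ \propto\ \Big(1+\sum_{i=1}^NV(\la_i)\Big)^{-\ga}\prod_{i=1}^N\la_i^a\prod_{i<j}|\la_i-\la_j|^\beta .
\end{equation}
The prefactor of the trace in \cite{AV} has been absorbed into $V$. Throughout, $V:[0,\infty)\to[0,\infty]$ is non-decreasing, $\ga>0$, and \eqref{jpdf} is normalisable. Convergence in law is written $\Rightarrow$, and for infinite sequences it refers to finite-dimensional distributions.

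We denote by $J_n(p,q)$ the Jacobi ensemble of points $0<y_1<\dots<y_n<1$, with weight $y^p(1-y)^q$ and the same $\beta$. Two known facts will be used.

\begin{itemize}
\item[(H)] \emph{Hard edge} (\cite{RR} and \cite[Theorem 9]{HM}). For fixed $p\geq\frac\beta2-1$ and $q>\frac\beta2-1$, we have $(n^2y_j)_{j\geq1}\Rightarrow(\Lambda^{(p)}_j)_{j\geq1}$ under $J_n(p,q)$, where $0<\Lambda_1^{(p)}<\Lambda_2^{(p)}<\dots\to\infty$. This Bessel process does not depend on $q$. It is also the limit for the WL weight $y^pe^{-\beta ny/2}$.
\item[(M)] \emph{Monotonicity.} Multiplying the density of an ordered log-gas with any one-body weight by a non-negative function that is non-increasing in each point, and normalising, makes the points stochastically smaller. A non-decreasing function makes them larger. This is the FKG inequality \cite{KR}, which applies because $\partial_x\partial_y\log|x-y|>0$.
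\end{itemize}

Next we recall the two laws of \cite{AV}. Fix $\al>0$ and put $\Theta=\al/\xi$, where $\xi$ has density $\xi^\al e^{-\xi}/\Gamma(\al+1)$. Let $Z_c$ have the MP density $\sqrt{(z-z_-)(z_+-z)}/(2\pi cz)$, with $z_\pm=(1\pm\sqrt c)^2$. Factors in products of limiting variables are always independent. Given deterministic scales $L_N>0$, the \emph{generalised MP law} is the statement
\begin{equation}\label{MP}
\E\,\frac1N\sum_{i=1}^N\delta_{\la_i/L_N}\ \longrightarrow\ \text{law of }\Theta Z_c\ \text{ weakly},\qquad\text{where }\frac N{N+\nu}\to c\in(0,1].
\end{equation}
The limit has the density called $\rho_\al$ in \cite{AV}. For fixed $\nu$, the \emph{generalised Bessel law} is the statement
\begin{equation}\label{B}
\big(N^2\la_{N+1-j}/L_N\big)_{j\geq1}\ \Rightarrow\ \big(\Theta\Lambda_j^{(a)}\big)_{j\geq1}.
\end{equation}
For linear $V$ and $\ga=D+\al+1$, both hold with $L_N$ equal to the mean eigenvalue.

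Our basic estimate concerns a gas on $(0,1)$ which is repelled by $m$ fixed charges lying to its left. It is proved in appendix \ref{appA}.

\begin{lemma}\label{loop}
Let $m\geq1$ and $z_1,\dots,z_m\geq0$. Let $v_1,\dots,v_n\in(0,1)$ be a log-gas with weight $(1-v)^a\prod_l(v+z_l)^\beta$. For $s>0$ put
\[
g(s)=\sum_{i=1}^n\frac s{s+v_i},\qquad\sigma=\frac s{1+s},
\]
and let $\bar g(s)$ be the positive root of $\bar g^2+\nu\sigma\bar g=\sigma n(n+\nu)$. Then for all integers $p\geq1$
\begin{equation}\label{conc}
\|g(s)-\bar g(s)\|_{L^{2p}}\leq C(m+\sqrt p),
\end{equation}
where $C$ depends only on $\beta$.
\end{lemma}

\section{Macroscopic large-$N$ limit and a lower bound on the exponent}\label{macro}

In this section $V$ and $\ga$ may depend on $N$, and $N$ runs through any sequence tending to infinity. We assume that $\ga=o(N^2)$ and that \eqref{MP} holds, and look for a contradiction.

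We first find the shape of a single spectrum. Put $m=\lceil\sqrt\ga\,\rceil=o(N)$ and $n=N-m$, and condition on $\la_1,\dots,\la_m$. The points $v_i=1-\la_{m+i}/\la_m$ then have the density of Lemma \ref{loop}, with $z_l=\la_l/\la_m-1$, multiplied by $(1+\sum_iV(\la_i))^{-\ga}$. Since $V$ is non-decreasing,
\[
1+\sum_{l\leq m}V(\la_l)\ \leq\ 1+\sum_{i\leq N}V(\la_i)\ \leq\ \frac Nm\Big(1+\sum_{l\leq m}V(\la_l)\Big).
\]
The extra factor therefore multiplies probabilities by at most $(N/m)^{m^2}=e^{o(N^2)}$. Without it, the event $|g(s)-\bar g(s)|>\varepsilon n$ has probability at most $4^{-p}$ for large $N$, by \eqref{conc} with $p=\lfloor(\varepsilon n/4C)^2\rfloor$. Hence, for every $s>0$, $g(s)/n$ converges in probability to the positive root of
\[
G^2+(c^{-1}-1)\sigma G=\sigma/c .
\]
Inverting this Stieltjes transform, we find that the empirical law of the ratios $\la_i/\la_m$ converges in probability to the law of a variable $Y_c$ with density
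\begin{equation}\label{wachter}
\frac{1+c}{2\pi c\,y}\sqrt{\frac{y-y_c}{1-y}}\ ,\qquad y_c\equiv\Big(\frac{1-c}{1+c}\Big)^2<y<1 .
\end{equation}
This is a Wachter law \cite{Wachter}, and $Y_1$ has the arcsine law. The potential has dropped out.

Let $I$ be a uniformly chosen index. Both $\la_I/L_N$ and $\la_I/\la_m$ converge in law in $(0,\infty)$, so their ratio $\la_m/L_N$ is tight there. Along a subsequence $\la_m/L_N\Rightarrow S$. As the limit \eqref{wachter} is deterministic, we obtain
\begin{equation}\label{factor}
S\,Y_c\ \overset{\rm law}=\ \Theta Z_c .
\end{equation}
Whether this equation has a solution $S$ depends on $c$.

\subsection{Rectangular matrices, $c<1$}

Here $\Theta$ and $Z_c$ have all negative moments, and by \eqref{factor} so does $S$. Thus
\begin{equation}\label{mellin}
\E S^s\;\E Y_c^s=\al^s\,\frac{\Gamma(\al+1-s)}{\Gamma(\al+1)}\;\E Z_c^s,\qquad\re s\leq0 .
\end{equation}
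We compare the zeros of the two sides.

First, \emph{all zeros of $\E Z_c^s$ lie on the line $\re s=-\frac12$.} A finite-$N$ version of this for $\beta=2$ is due to \cite{CMOS}. For a direct proof substitute $z=(1-c)e^u$, and let $\cosh r=x_0=(1+c)/(1-c)$. The Mehler-Dirichlet integral for the Legendre function $P_s$ gives
\[
\E Z_c^s={\rm const}\cdot(1-c)^s\int_{-r}^re^{(s+\frac12)u}\sqrt{\cosh r-\cosh u}\,du=\frac{(1-c)^{s+1}}{2c}\int_1^{x_0}P_s(x)\,dx .
\]
We have $((x^2-1)P_s')'=s(s+1)P_s$. At a zero this implies $P_s'(x_0)=0$, and then
\[
s(s+1)\int_1^{x_0}|P_s|^2dx=-\int_1^{x_0}(x^2-1)|P_s'|^2dx .
\]
So $s(s+1)$ is real. Real zeros are impossible, which leaves $\re s=-\frac12$.

Second, write $\E Y_c^s=\int e^{-s\tau}f(\tau)\,d\tau$, where $f$ is the density of $-\log Y_c$. By \eqref{wachter}, $f$ decreases from $\infty$ to $0$ on a bounded interval. As in \cite{Polya}, an integration by parts gives
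\[
s\,\E Y_c^s=\int(1-e^{-s\tau})\,|f'(\tau)|\,d\tau,
\]
whose real part is positive for $\re s>0$. All zeros of $\E Y_c^s$ thus lie where \eqref{mellin} holds, and consequently on $\re s=-\frac12$.

The function $\E Y_c^s$ is entire of exponential type and positive on the real axis. Hadamard's factorisation now yields
\[
\E Y_c^{z-1/2}=e^{A+Bz}\prod_j(1+z^2/\tau_j^2)
\]
with real $A$, $B$ and $\tau_j$. The product is even in $z$, so $e^{\tau/2}f(\tau)$ is symmetric about some point. But this function diverges at one end of its support and vanishes at the other. Hence \eqref{factor} has no solution for $c<1$.

\subsection{Asymptotically square matrices, $c=1$}

In this case
\[
\E Y_1^s=\frac{\Gamma(s+\frac12)}{\sqrt\pi\,\Gamma(s+1)},\qquad\E Z_1^s=\frac{4^s}{s+1}\,\E Y_1^s .
\]
These do not vanish for imaginary $s$. So \eqref{factor} has exactly one solution,
\begin{equation}\label{4U}
S\ \overset{\rm law}=\ 4U\Theta,\qquad U\text{ uniform on }(0,1).
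\end{equation}
Let $\nu$ be fixed and assume in addition \eqref{B}, with the same $L_N$. Given $\la_1,\dots,\la_m$, the ratios $\la_i/\la_m$ with $i>m$ have the density of $J_n(a,\beta)$ times a non-increasing function. By (M) and (H), $\Theta\Lambda_j^{(a)}$ is stochastically smaller than $S\Lambda_j^{(a)}$ for every $j$. Taking moments of order $-\frac34$, and using $\E(4U)^{-3/4}=\sqrt2$, we get
\begin{equation}\label{sqrt2}
\E(\Theta\Lambda_j^{(a)})^{-3/4}\ \geq\ \sqrt2\ \E(\Theta\Lambda_j^{(a)})^{-3/4}.
\end{equation}

It remains to find a $j$ for which this moment is finite. Choose $j$ with $a+(j-1)\beta\geq0$. In $J_n(a,\beta)$, given the lowest $j-1$ points, the others dominate $J_{n-j+1}(0,\beta)$ by (M). Under $J_l(0,\beta)$ a rescaling shows that $y_1>t$ has probability $(1-t)^{l+\beta l(l+1)/2}$. Thus $\Lambda_j^{(a)}$ dominates an exponential variable. The moment is finite, and \eqref{sqrt2} is a contradiction.

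We have arrived at our first main result.

\begin{theorem}\label{lower}
Fix $\beta,\al>0$. Consider \eqref{jpdf} with non-negative, non-decreasing potentials $V_N$ and exponents $\ga_N$. Suppose that, for some scales $L_N$, either
\begin{itemize}
\item[(a)] the generalised MP law \eqref{MP} holds with $0<c<1$, or
\item[(b)] $\nu$ is fixed, and \eqref{MP} and \eqref{B} both hold with these same $L_N$.
\end{itemize}
Then $\liminf\ga_N/N^2\geq\kappa$, where $\kappa>0$ depends only on $(\beta,\al,c)$ in case (a) and on $(\beta,\al,\nu)$ in case (b).
\end{theorem}

Indeed, suppose no such $\kappa$ existed. For each $l$ we could then pick an ensemble of size $N_l>N_{l-1}$ with $\ga<N_l^2/l$, whose aspect ratio and laws are within $1/l$ of the required limits (in a metric for weak convergence). We have just excluded such a sequence. The linear potential shows that the order $N^2$ is attained.

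\section{Large-$N$ limit at fixed exponent}\label{fixed}

From now on $\ga$, $\nu$ and $V$ are independent of $N$, and $n=N-1$.

\subsection{Reduction to a Jacobi ensemble}

We measure the spectrum from its top, through
\begin{equation}\label{xdef}
t=D\log\la_1,\qquad x_j=D\log(\la_1/\la_{j+1}),\quad0\leq j\leq n,
\end{equation}
so that $x_0=0$. With $w_N(t)=V(e^{t/D})$, the law \eqref{jpdf} becomes proportional to
\[
e^t\Big(1+\sum_{j\geq0}w_N(t-x_j)\Big)^{-\ga}dt\ \mathbb J(dx).
\]
Under $\mathbb J$ the points $e^{-x_j/D}$, $j\geq1$, form the ensemble $J_n(a,\beta)$. In increasing order we call them $y_1,\dots,y_n$. We introduce the counting function, its arcsine approximation and the large-$N$ limit of the latter:
\[
\cN(x)=\#\{j\geq0:x_j\leq x\},\quad\bN(x)=1+\frac{2n}\pi\arcsin\sqrt{1-e^{-x/D}},\quad\cM(x)=1+\frac2\pi\sqrt{\frac{2x}\beta}.
\]
The corresponding measures on $[0,\infty)$ each include a unit atom at $0$. Put $X_0=0$ and $X_j=\frac\beta2\Lambda_j^{(\beta)}$, and denote the law of $X$ by $\cH$. The next lemma is proved in appendix \ref{appB}.

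\begin{lemma}\label{jac}
The following hold under $\mathbb J$.
\begin{itemize}
\item[(i)] $(x_j)$ and $(n^2y_j)$ converge jointly to $X$ and an independent $\Lambda^{(a)}$.
\item[(ii)] Every moment of $K=\sup_x\bN(x)/\cN(x)$ is bounded in $N$.
\item[(iii)] $\varepsilon_T=\sup_{x\geq T}|\cN(x)/\bN(x)-1|\to0$ in probability, as $N\to\infty$ and then $T\to\infty$. In particular $X_j/j^2$ has a positive finite limit almost surely.
\item[(iv)] Replace $X_1,\dots,X_r$ by $r$ independent uniform points of $(0,X_{r+1})$, put in order. The resulting law is absolutely continuous with respect to $\cH$.
\end{itemize}
\end{lemma}

Replacing $\cN$ by $\bN$ in the trace gives
\begin{equation}\label{MN}
M_N(t)=1+\int w_N(t-x)\,d\bN(x)=1+V(\la)+n\,\E V(\la Y_1),\qquad\la=e^{t/D}.
\end{equation}
Let $f_N$ be the probability density proportional to $e^tM_N(t)^{-\ga}$. It exists because $M_N$ and the true value of $1+\Tr V$ differ by a factor of at most $N$. Our ensemble is then proportional to
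\begin{equation}\label{tilt}
\eta_N(t,x)^{-\ga}\,f_N(t)\,dt\ \mathbb J(dx),\qquad\eta_N(t,x)=\frac{1+\sum_jw_N(t-x_j)}{M_N(t)} .
\end{equation}

\begin{lemma}\label{transfer}
We have $\eta_N^{-\ga}\leq K^\ga$. Moreover, suppose that $\omega_N(x)=w_N(t_N-x)/M_N(t_N)$ converges on $[0,\infty)$ to a continuous function $\omega$, for some deterministic $t_N$. Then under $\mathbb J$, jointly with Lemma \ref{jac}(i),
\[
\eta_N(t_N,x)\ \Rightarrow\ 1-\int\omega\,d\cM+\sum_{j\geq0}\omega(X_j)\ \in(0,\infty).
\]
\end{lemma}

\begin{proof}
The function $\omega_N$ is non-increasing, so it is a mixture of indicators of intervals starting at $0$. This gives $\eta_N\geq1/K$ at every $t$.

Next, $\eta_N-1=\int\omega_N\,d(\cN-\bN)$. Split $\omega_N(x)$ into $\omega_N(\max(x,T))$ and $(\omega_N(x)-\omega_N(T))_+$. The first part involves only intervals containing $[0,T]$. It contributes at most $\varepsilon_T\int\omega_N\,d\bN\leq\varepsilon_T$ in absolute value. The second part is supported in $[0,T]$ and converges uniformly, so Lemma \ref{jac}(i) applies to it. Finally let $T\to\infty$. By Fatou's lemma $\int\omega\,d\cM\leq1$. Hence $\omega(T)\to0$, and $\sum_j\omega(X_j)<\infty$ by Lemma \ref{jac}(iii).
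\end{proof}

By Lemma \ref{jac}(ii) the weights $\eta_N^{-\ga}$ are uniformly integrable, so we may take limits of expectations in \eqref{tilt}.

In all that follows
\[
\phi(u)=\log V(e^u)
\]
will be convex. Then $w_N$ and $M_N$ are log-convex and $f_N$ is log-concave. We will use an elementary property of log-concave functions: if they converge almost everywhere to a function with finite positive integral, then they have uniform exponential tails and converge in $L^1$.

\subsection{Power laws from an $N$-independent weight}

Let $S$ be any positive variable such that $\log S$ has density $e^{-h}$, with $h$ smooth and convex on $\mathbb R$. Choose $r_N\to\infty$ with $r_N\leq N/2$, so slowly that $|h'|\leq\sqrt N$ on $[-r_N,r_N]$ for large $N$. Writing $D=D_N$, we prescribe for large $N$
\begin{equation}\label{windows}
\ga\,\phi'(N^2+u)=D_N+h'(u),\qquad|u|\leq r_N .
\end{equation}
These windows are disjoint. Since $D_{N+1}-D_N\sim\beta N$, the prescribed values increase from one window to the next. We can therefore extend $\phi'$ to a smooth non-decreasing function on $\mathbb R$ that equals $1$ near $-\infty$. This defines a single smooth, increasing and convex potential $V$, which grows faster than any power.

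Let $t=D(N^2+u)$ with $u$ fixed. By \eqref{windows}, the ratio $w_N(t-x)/w_N(t)$ tends to $e^{-x/\ga}$ and is at most $e^{-\min(x,D)/2\ga}$. Hence $M_N(t)/w_N(t)$ tends to the constant $\int e^{-x/\ga}d\cM$. It follows that $f_N$, as a function of $u$, is proportional to $e^{-h(u)}(1+o(1))$. By log-concavity the density of $u$ converges to $e^{-h}$ in $L^1$.

By Lemma \ref{transfer} the weight $\eta_N^{-\ga}$ converges to a function of $X$ alone. By Lemma \ref{jac}(i) it therefore affects neither $u$ nor the lower edge. With $L_N=e^{N^2}$ we conclude that
\[
\Big(\la_1/L_N,\ (N^2\la_{N+1-j}/\la_1)_{j\geq1}\Big)\ \Rightarrow\ (S,\Lambda^{(a)}),
\]
with independent components. The empirical law of $\la_i/\la_1$ tends to the arcsine law, by Lemma \ref{jac}(iii) and uniform integrability. So the mean density converges to the law of $SY_1$, and the lower edge to $S\Lambda^{(a)}$.

The choice $S=\Theta$ is allowed, with $h(u)=(\al+1)u+\al e^{-u}+{\rm const}$. So is the choice \eqref{4U}, because convolution preserves log-concavity. This proves our second main result.

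\begin{theorem}\label{examples}
Fix $\beta,\al,\ga>0$ and $\nu\geq0$, and let $L_N=e^{N^2}$. There is a smooth, increasing, convex and $N$-independent potential for which the generalised MP law \eqref{MP} holds with $c=1$. There is another such potential for which the generalised Bessel law \eqref{B} holds.
\end{theorem}

\section{Universal microscopic laws at the upper edge}\label{edge}

In this section $V$ is a power series with non-negative coefficients which is not a polynomial. Its radius of convergence is $R\in(0,\infty]$, and $V=\infty$ where the series diverges. Then $\phi$ is convex, and \eqref{jpdf} is normalisable for all $\ga$ and $N$.

We seek the limit laws of the sequence $x$ in \eqref{xdef}. Let $\cE_{\ga,k}$ be the law whose density with respect to $\cH$ is proportional to
\begin{equation}\label{Psik}
\Psi_\infty(X)=\Big(\sum_{j\geq0}e^{-X_j/\ga}\Big)^{-\ga},\qquad
\Psi_k(X)=\int_0^\infty ds\,e^{-s}\Big(\sum_{j\geq0}(s+X_j)^{-k}\Big)^{-\ga}\quad(\tfrac12<k<\infty).
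\end{equation}
These weights have finite mean, since they will arise as limits in \eqref{tilt}. Reweighting by a negative power of a total mass is familiar from the Poisson-Dirichlet laws \cite{PY}. Our findings are collected in Theorem \ref{types} at the end of the section.

\subsection{Limits along subsequences}\label{sub}

By a \emph{wall} we mean a pair of pointwise limits along a subsequence,
\[
w(t)=\lim w_N(t_N+t)/A_N,\qquad M(t)=\lim M_N(t_N+t)/A_N,
\]
for some centres $t_N$ and constants $A_N$, with $M$ finite somewhere. For $A_N=M_N(t_N)$ such subsequences exist by Helly's theorem.

Let $t_*=\sup\{t:w(t)<\infty\}$. Both functions are infinite beyond $t_*$, and their values at $t_*$ play no role. Below $t_*$ the derivatives of $w_N$ converge too, by Vitali's theorem and the bound $|w_N(t)|\leq w_N(\re t)$. There $w$ is log-convex, and either positive or identically zero. We claim that
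\begin{equation}\label{dust}
M(t)=b+\int w(t-x)\,d\cM(x)<\infty\quad(t<t_*),\qquad b=M(-\infty)\geq0 .
\end{equation}
To see this, note that $\bN{}'(x)=\frac n{\pi D}(e^{x/D}-1)^{-1/2}\leq Cx^{-1/2}$. After centring, the part of \eqref{MN} with $t-x\geq-T$ converges by dominated convergence. The remainder is $A_N^{-1}\big(1+\int_{y<-T}w_N(t_N+y)\,\bN{}'(t-y)\,dy\big)$. Since $|(\log\bN{}')'(x)|\leq\frac1{2x}+\frac1{2D}$, the ratio of the remainders at two values of $t$ tends to $1$ as $N\to\infty$ and then $T\to\infty$. This proves \eqref{dust}.

Every subsequence has a further one which falls into one of two cases.

\emph{The flat case}, $\max f_N\to0$. By unimodality,
\[
\int|f_N(t+s)-f_N(t)|\,dt\leq2|s|\max f_N\to0 .
\]
So there are sets $G_N$, of $f_N$-probability tending to one, such that $M_N(t_N+s)/M_N(t_N)\to e^{s/\ga}$ for all $s$ whenever $t_N\in G_N$. Any wall at such centres has $M(t)=e^{t/\ga}$, and thus $b=0$. The function $e^{-t/\ga}w(t)$ is convex and bounded on $\mathbb R$, hence constant, and \eqref{dust} fixes the constant. Lemma \ref{transfer} and \eqref{tilt} give $x\Rightarrow\cE_{\ga,\infty}$.

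\emph{The pinned case}, $\max f_N$ bounded below. Let $t_N$ maximise $f_N$, and take a wall with $A_N=M_N(t_N)$. Then
\begin{equation}\label{pinned}
0<\int e^tM(t)^{-\ga}dt<\infty,
\end{equation}
because $M\leq1$ for $t\leq0$, and by Fatou's lemma. We call any wall satisfying \eqref{pinned} pinned. For such a wall $f_N(t_N+\cdot)$ converges in $L^1$. Lemma \ref{transfer}, with $\omega(x)=w(t-x)/M(t)$, shows that $x$ converges to $\cH$ reweighted by
\begin{equation}\label{Psi}
\Psi(X)=\int dt\,e^t\Big(b+\sum_{j\geq0}w(t-X_j)\Big)^{-\ga}.
\end{equation}
For $b=0$ and $w\propto(t_*-t)^{-k}$ this gives $\cE_{\ga,k}$. For $w=0$ below $t_*$ it gives $\cH$.

We also note that the maximisers satisfy
\begin{equation}\label{mode}
e^{t_N/D}\to R,\qquad M_N(t_N)\to\infty .
\end{equation}
The first limit holds because $\la'^D<\la''^D(1+NV(\la''))^{-\ga}$ for $\la'<\la''<R$ and large $N$. The second then follows from \eqref{MN}.

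\subsection{Recovering the wall from the edge law}\label{ident}

Suppose that two weights $\Psi$ and $\widetilde\Psi$, each equal to $\Psi_\infty$ or of the form \eqref{Psi}, define the same law. Then $\Psi(X)=C\widetilde\Psi(X)$ almost surely. We first extend this identity to finite configurations $0=z_0\leq z_1\leq\dots\leq z_l$.

Moving every point by at most $\delta$ changes each weight by a factor of at most $e^\delta$. By Lemma \ref{jac}(iv) and this continuity, the identity almost surely persists for all $r$ and all positions of $X_1,\dots,X_r$ in $[0,X_{r+1}]$. Put $l$ of these points at $z_1,\dots,z_l$ and the others at $X_{r+1}$, and let $r\to\infty$. For $t<t_*$ the sum $\sum_{j>l}w(t-\max(X_j,X_{r+1}))$ decreases to zero, and so does its analogue in $\Psi_\infty$. Monotone convergence gives
\begin{equation}\label{finite}
\Psi(z_0,\dots,z_l)=C\,\widetilde\Psi(z_0,\dots,z_l).
\end{equation}

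For a pinned wall, the configuration of $m$ points at $0$ has weight
\begin{equation}\label{psi}
\psi(m)=\int e^t(b+mw(t))^{-\ga}dt .
\end{equation}
This is finite. If $w=0$ below $t_*$, it is the integral \eqref{pinned}. Otherwise $e^tw^{-\ga}$ is log-concave. It cannot be non-decreasing, since by \eqref{dust} the same would hold for $e^tM^{-\ga}$. So it is integrable at $+\infty$, which suffices if $b>0$. If $b=0$ it cannot be non-increasing either, for the same reason, and it is also integrable at $-\infty$.

Now $m^\ga\psi(m)$ is strictly increasing if $b>0$. It is constant if $b=0$, and also for $\Psi_\infty$. So \emph{the edge law decides whether $b>0$}.

To go further we use the following remark, which is related to Rudin's equimeasurability theorem \cite{Rudin}. A finite measure $\mu$ on $[0,1]$ is determined by the numbers
\begin{equation}\label{carlson}
\int(1+zq)^{-\ga}\mu(dq),\qquad z=0,1,2,\dots
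\end{equation}
Indeed, this function of $z$ is bounded and analytic for $\re z\geq0$. Carlson's theorem determines it from its integer values, and its derivatives at $0$ give the moments of $\mu$.

Let $b=0$, and let $\tau$ have density $f\propto e^tw^{-\ga}$ and distribution function $F$. Take one point at $0$ and $z$ points at $s$. By \eqref{finite} and \eqref{carlson}, the edge law determines the law of $w(\tau-s)/w(\tau)$. Letting $s\to0$, it determines the law of $(\log w)'(\tau)$. By convexity the quantile function of this variable is $(\log w)'\circ F^{-1}$. Moreover
\[
(f\circ F^{-1})'=1-\ga\,(\log w)'\circ F^{-1},\qquad f\circ F^{-1}(0+)=0,\qquad(F^{-1})'=1/(f\circ F^{-1}).
\]
Hence \emph{for $b=0$ the edge law determines $w$ up to a translation and a constant factor}.

For $\Psi_\infty$ the same procedure returns the constant $1/\ga$ in place of $(\log w)'(\tau)$, which would force $f=0$. So \emph{no pinned wall produces $\cE_{\ga,\infty}$}. Finally, \eqref{finite} also holds between weights with different exponents. We have $\psi(m)\propto m^{-\ga}$ for $\cE_{\ga,k}$, whereas $\psi$ is constant for $\cH$.

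\subsection{Limits along the full sequence}

Suppose that $x$ converges as $N\to\infty$ to a law other than $\cE_{\ga,\infty}$. Then $\max f_N$ is bounded below. Take a pinned wall $(w,M)$ at the maximisers $t_N$.

For $\theta<1$ consider the size $N'=\lfloor\sqrt\theta N\rfloor$, for which $D'/D\to\theta$. Use the centres $t_ND'/D$ and the same $A_N$. By \eqref{MN} and \eqref{mode} we obtain the wall
\[
w_\theta(t)=w(t/\theta),\qquad M_\theta(t)=(1-\sqrt\theta)\,w(t/\theta)+\sqrt\theta\,M(t/\theta),\qquad b_\theta=\sqrt\theta\,b .
\]
It is pinned for $\theta$ close to $1$, because $e^tM^{-\ga}$ has exponential tails. It must produce the same edge law as $(w,M)$.

If $b=0$, then $w_\theta$ is a multiple of a translate of $w$. The non-decreasing function $h(y)=\sup\{t<t_*:(\log w)'(t)\leq y\}$, $y>0$, therefore satisfies
\[
\theta\,h(\theta y)=h(y)+C_\theta .
\]
The sets where $h=\pm\infty$ are invariant under dilations. As $w$ is not constant on $\mathbb R$, they are empty. The measure $y\,dh(y)$ is invariant under an interval of dilations, hence under all of them. Thus $h(y)=t_*-k/y$ with $t_*<\infty$ and $k\geq0$, that is, $w\propto(t_*-t)^{-k}$. Convergence of \eqref{dust} requires $k>\frac12$, and the limit is $\cE_{\ga,k}$.

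If $b>0$, put $h(y)=\sup\{t:w(t)\leq y\}$. This is finite for $y>0$, since $w(-\infty)=0$ by \eqref{dust} and $w(+\infty)=\infty$ by \eqref{psi}. For the two walls, \eqref{psi} reads
\[
\int_{[0,\infty)}(b+my)^{-\ga}\,de^{h(y)}\qquad\text{and}\qquad\theta^{-\ga/2}\int_{[0,\infty)}(b+my)^{-\ga}\,de^{\theta h(\sqrt\theta y)} .
\]
These are proportional as functions of $m$. Applying \eqref{carlson} with $q=y/(b+y)$ and $z=m-1$, we find $\theta h(\sqrt\theta y)=h(y)+C_\theta$. Now $y^2dh(y)$ is dilation invariant, so $h(y)=t_*-By^{-2}$ and $w=\sqrt{B/(t_*-t)}$. Convergence of \eqref{dust} forces $B=0$, and the limit is $\cH$.

In both cases $R$ is finite. Indeed, log-concavity and the lower bound on $\max f_N$ give $f_N(t_N+t)/f_N(t_N)\leq Ce^{-|t|/C}$ for all $N$. Fix $\theta$ with $0<1-\theta<1/2C$, and use the variable $t=D\log\la-t_N$. By \eqref{MN}, $f_{N'}$ is proportional to $e^{(D'/D-1)t}f_N(t_N+t)$, up to a factor bounded above and below. Its maximiser thus lies at $t=O(1)$, which means that $t_N/D-t_{N'}/D'=O(N^{-2})$. Iterating $N\mapsto N'$ and summing a geometric series, we see that $t_N/D$ is bounded. By \eqref{mode}, $R<\infty$.

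\subsection{Domains of attraction}

Consider the condition, for $\frac12<k\leq\infty$,
\begin{equation}\label{vm}
V(\la)\to\infty\quad\text{and}\quad\frac{V(\la)V''(\la)}{V'(\la)^2}\to1+\frac1k\qquad\text{as }\la\uparrow R .
\end{equation}
If $V\to\infty$ then $\phi'\to\infty$, because $V$ is not a polynomial. Also $\phi''/\phi'^2=VV''/V'^2-1+1/\phi'$. So the second part of \eqref{vm} may be replaced by $(1/\phi')'\to-1/k$.

\emph{The condition is sufficient.} Define $u_N$ by $\phi'(u_N)=D/\ga$, and take $t_N=Du_N$ and $A_N=w_N(t_N)$. Integrating twice, we find
\[
w(t)=(1-t/k\ga)^{-k}\quad(t<t_*=k\ga),
\]
which is read as $e^{t/\ga}$ for $k=\infty$. Choose $\frac12<k'<k$, and $u_0$ beyond which $|(1/\phi')'|\leq1/k'$. Then
\[
w_N(t_N-x)/A_N\leq(1+x/k'\ga)^{-k'}\qquad\text{for }0\leq x\leq D(u_N-u_0).
\]
The larger values of $x$, together with the constant $1$ in \eqref{MN}, contribute $O(N^{1-2k'})\to0$ to $M_N(t_N)/A_N$. Dominated convergence gives $b=0$.

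For $k<\infty$ the wall is pinned and $x\Rightarrow\cE_{\ga,k}$. For $k=\infty$ we have $M\propto e^{t/\ga}$. So for each $T$, $\log f_N$ eventually varies by at most $1$ on $[t_N-T,t_N+T]$. By concavity the same holds on an interval of length $T$ next to its maximiser. Hence $\max f_N\leq e/T$, and we are in the flat case.

\emph{The condition is necessary.} Let $x\Rightarrow\cE_{\ga,k}$ with $k<\infty$. By subsection \ref{ident}, every wall at the maximisers has $w\propto(t_*-t)^{-k}$. Then $V\to\infty$ by \eqref{mode}. Given a sequence $u\uparrow\log R$, choose $N$ with $D/\ga\sim\phi'(u)$, which is possible as $D_{N+1}/D_N\to1$, and pass to a wall. The increasing functions $(\log w_N)'(t_N+t)$ converge to $k/(t_*-t)$, so $Du-t_N\to t_*-k\ga$. Convergence of the second derivatives gives $\phi''(u)/\phi'(u)^2\to1/k$.

If $x\Rightarrow\cE_{\ga,\infty}$, no subsequence is pinned. The flat case provides points $u_N$ with $\phi'(u_N+s/D)\sim D/\ga$ for every $s$. There $e^{u_N}\to R$ and $V$ is comparable to $M_N$, so again $V\to\infty$. Given $u\uparrow\log R$ and $\varepsilon>0$, choose $N_\pm$ with $D_{N_\pm}/\ga\sim(1\pm\varepsilon)\phi'(u)$. Eventually $u_{N_-}<u<u_{N_+}$. Since $\phi'$ is monotone and $\varepsilon$ is arbitrary, $\phi'(u+s/\phi'(u))\sim\phi'(u)$ for every $s$. Thus $V(e^{u+s/\phi'(u)})/V(e^u)\to e^s$, and Vitali's theorem yields $\phi''/\phi'^2\to0$.

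Finally, let $V$ be bounded on $[0,R)$. The wall at $t_N=D\log R$ has $w=0$ and $M=1$ below $t_*=0$, so $x\Rightarrow\cH$. We have now proved our third main result.

\begin{theorem}\label{types}
Fix $\beta,\ga>0$ and $\nu\geq0$. Let $V$ be an $N$-independent, non-polynomial power series with non-negative coefficients and radius of convergence $R>0$, and let $x_j=D\log(\la_1/\la_{j+1})$.
\begin{itemize}
\item[(a)] If $x$ converges in law as $N\to\infty$, the limit is $\cH$ or one of the $\cE_{\ga,k}$, $\frac12<k\leq\infty$. Different pairs $(\ga,k)$ give different laws, none of which equals $\cH$.
\item[(b)] We have $x\Rightarrow\cE_{\ga,k}$ if and only if \eqref{vm} holds. If $V$ is bounded on $[0,R)$, then $x\Rightarrow\cH$.
\item[(c)] If $V$ is entire, the only possible limit is $\cE_{\ga,\infty}$.
\end{itemize}
\end{theorem}

Every law in the list occurs: take $(1-\la)^{-k}$, $e^\la$ or $\sum_{j\geq1}\la^j/j^2$. Convergence can also fail. For the entire function $\sum_j\la^{2^j}/(2^j)!$, the numbers $\phi'$ and $\phi''$ are the mean and variance of a distribution on the powers of $2$. When the mean is $3\cdot2^j$, the variance is at least $4^j$. So $\phi''/\phi'^2\not\to0$, and by (b) and (c) there is no limit.

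The law $\cE_{\ga,\infty}$ has the integral structure familiar from \cite{AV}, since
\[
\Psi_\infty(X)=\frac1{\Gamma(\ga)}\int_0^\infty d\xi\ e^{-\xi}\,\xi^{\ga-1}\prod_{j\geq1}\exp\big[-\xi e^{-X_j/\ga}\big].
\]
For $\beta=2$ its gap probabilities are therefore ratios of single integrals of Fredholm determinants with the Bessel kernel. Determinants of this type are studied in \cite{Ruzza,MSZ}.

\section{Conclusions and outlook}\label{con}

Among non-negative, non-decreasing potentials, an exponent of order $N^2$ is necessary for the generalised MP law at $c<1$. At fixed $\nu$ it is necessary for the two laws of \cite{AV} to hold with a common normalisation, although either one alone survives at any fixed exponent. At fixed exponent the upper edge has its own universality classes, which we have listed for power series with non-negative coefficients.

Several questions remain. Our constant $\kappa$ comes from a compactness argument, and we do not know whether the linear potential gives the best constant. For convergence to $\cH$ we have only a sufficient condition. Lastly, it is natural to expect that $\cE_{\ga,\infty}$, suitably rescaled, approaches the spacings of the Airy process as $\ga\to\infty$. We have not proved this.

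\appendix

\section{Concentration from the loop equation}\label{appA}

We prove Lemma \ref{loop} by integration by parts, following the method of \cite{Johansson} and its use for high moments in \cite{BMP}. Put
\[
\chi(v)=\sigma\,\frac{v(1-v)}{s+v}=\sigma(1+s-v)-\frac{s^2}{s+v},
\]
and let $P$ be the joint density. For smooth $H$ we have $\sum_i\int\partial_i[\chi(v_i)H(g)P]=0$. There are no boundary terms, because $a>-1$ and $\beta>0$. This reads $\E[H(g)A]=\E[H'(g)B]$, where
\begin{align*}
A&=\frac\beta2\sum_{i,j}\frac{\chi(v_i)-\chi(v_j)}{v_i-v_j}+\Big(1-\frac\beta2\Big)\sum_i\chi'(v_i)-a\sum_i\frac{\chi(v_i)}{1-v_i}+\beta\sum_{i,l}\frac{\chi(v_i)}{v_i+z_l},\\
B&=\sum_i\frac{s\,\chi(v_i)}{(s+v_i)^2}\ \in[0,g].
\end{align*}
The diagonal terms of the first sum are $\chi'(v_i)$. With $g_2=\sum_is^2/(s+v_i)^2\leq g$, the first three sums equal $g^2-\sigma n^2$, $g_2-\sigma n$ and $\sigma(n-g)$. The fourth lies in $[0,mg]$. Inserting $a=\frac\beta2\nu-(1-\frac\beta2)$, we obtain
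\[
A=\frac\beta2\big(g^2+\nu\sigma g-\sigma n(n+\nu)\big)+O(mg)=\frac\beta2(g-\bar g)(g+\bar g+\nu\sigma)+O(mg),
\]
with a constant depending only on $\beta$.

Let $\delta=g-\bar g$ and $H=\delta^{2p-1}/(g+\bar g+\nu\sigma)$. Then $|H'|B\leq2p\,\delta^{2p-2}$, so
\[
\tfrac\beta2\,\E\delta^{2p}\leq Cm\,\E|\delta|^{2p-1}+2p\,\E\delta^{2p-2}.
\]
H\"older's inequality gives $\frac\beta2\|\delta\|_{2p}^2\leq Cm\|\delta\|_{2p}+2p$, which implies \eqref{conc}.

\section{The two edges of the Jacobi ensemble}\label{appB}

Here we prove Lemma \ref{jac}.

\emph{Part (i).} Condition on $y_1,\dots,y_l$, with $l\geq1$. The other points have weight $y^a(1-y)^\beta\prod_{i\leq l}(y-y_i)^\beta$ on $(y_l,1)$. By (M) they are stochastically larger than $J_{n-l}(a+l\beta,\beta)$. They are smaller than the affine image of $J_{n-l}(|a|+l\beta,\beta)$ on $(y_l,1)$. Since $y_l\to0$, (H) applied after reflection shows that both bounds have the upper-edge limit $\Lambda^{(\beta)}$. So the conditional law has this limit too, which proves independence. It remains to use $D\sim\beta n^2/2$, and (H) at the lower edge.

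\emph{Part (ii).} The points $v_j=1-e^{-x_j/D}$, $j\geq1$, satisfy Lemma \ref{loop} with $m=1$ and $z_1=0$, and $|\bar g-n\sqrt\sigma|\leq\nu/2$. Sum the moment bounds over the grid $s=l^2/n^2$, $l\geq1$. This shows that $\sup_ll^{-1/2}|g-n\sqrt\sigma|$ has bounded moments. Between grid points $g$ is increasing, and $n\sqrt\sigma$ changes by at most $1$. Hence there is a variable $\zeta\geq1$, with all moments bounded in $N$, such that
\begin{equation}\label{zeta}
|g(s)-n\sqrt\sigma|\leq\zeta\,(1+n\sqrt s)^{1/2}\qquad\text{for all }s>0 .
\end{equation}
The function $\frac s{s+v}-\frac{2s}{16s+v}$ is at most $1$, and it is negative for $v>14s$. Therefore
\[
\#\{j\geq1:v_j\leq14s\}\ \geq\ g(s)-\tfrac18g(16s)\ \geq\ \tfrac12n\sqrt\sigma-C\zeta(1+n\sqrt s)^{1/2}.
\]
With $r=1-e^{-x/D}$ this gives $\bN(x)\leq C\cN(x)$ once $n\sqrt r\geq C\zeta^2$. For smaller $r$ we use $\cN\geq1$. Thus $K\leq C\zeta^2$.

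\emph{Part (iii).} Take any sequence of configurations with bounded $\zeta$, and any $r\to r_0\in[0,1]$ with $n\sqrt r\to\infty$. By \eqref{zeta} the measures $\mu=(n\sqrt r)^{-1}\sum_j\delta_{v_j/r}$ satisfy
\[
\int\frac\tau{\tau+u}\,\mu(du)=\frac{g(\tau r)}{n\sqrt r}\ \to\ \sqrt{\frac\tau{1+r_0\tau}}=\int_0^{1/r_0}\frac\tau{\tau+u}\,\frac{du}{\pi\sqrt{u(1-r_0u)}}
\]
for all $\tau>0$. By the continuity theorem for Stieltjes transforms, $\mu[0,1]$ converges to the mass of $[0,1]$ under the limiting measure. This says that $\cN(x)/\bN(x)\to1$ along every such sequence. As $\zeta$ is tight, (iii) follows.

\emph{Part (iv).} Now let $r$ be a fixed integer, and condition on $v_j$ for $j>r$. The ratios $u_i=v_i/v_{r+1}$, $i\leq r$, have density proportional to
\[
\prod_{i<l}|u_i-u_l|^\beta\ \prod_{i\leq r}\Big[u_i^\beta(1-u_iv_{r+1})^a\prod_{j>r}(1-u_iv_{r+1}/v_j)^\beta\Big].
\]
Consider the event that $v_{r+1}\leq\frac12$ and $\sum_{j>r}v_{r+1}/v_j\leq Q$. The sum is at most $2g(v_{r+1})$. By (i) and \eqref{zeta}, the event has probability close to one for large $Q$ and $N$.

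We have $1-u\theta\geq(1-u)^\theta$ for $0\leq\theta\leq1$. So on this event the normalised density is at least
\[
C^{-1}\prod_{i<l}|u_i-u_l|^\beta\prod_iu_i^\beta(1-u_i)^{\beta Q},
\]
which is positive almost everywhere and independent of $N$. Consequently, for each $\varepsilon>0$ there is a $\delta>0$ with the following property for all large $N$: events of $\mathbb J$-probability below $\delta$ have probability below $\varepsilon$ when the $u_i$ are resampled uniformly. By (i), the resampled configuration converges to the one described in (iv). Applying this property to small neighbourhoods of a compact $\cH$-null set, and using the portmanteau theorem, proves the claim.

\end{document}
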